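# A Sharp Gain Condition for Bounded Tracking of Multiple Manipulators on All Undirected Graphs under Arbitrary Formation Switching

Claude

*Autonomous unpublished manuscript*

## Abstract

The distributed finite-time controller of Ge, Guan, Yang, Li and Wang takes a team of manipulators through a sequence of formations centred on a leader, provided that each formation is held until the team has settled. We ask whether, without this proviso, a team can lose its leader merely by changing formation. We consider continuous, odd, nondecreasing position and velocity feedbacks $f$ and $g$ that vanish only at zero, with $f$ asymptotically flat. The tracking error is ultimately bounded under arbitrary switching among finitely many formations, on every fixed undirected graph reachable from the leader, if and only if $\sup f\ge\kappa(g)$. Here $\kappa(g)$ is an explicit measure of the nonlinearity of $g$. Below this threshold there are a tree and a periodic schedule of formations under which the whole team drifts away at a linear rate, from every initial state. The threshold is evaluated for the linear, saturation and hyperbolic tangent versions of the finite-time controller, and it is different in each case.

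## 1 Introduction

A team of robots that follows a leader often has to change its shape on the way. Control laws for time-varying formations have been designed for aerial vehicles [1], and finite-time transitions of first-order agents have recently been given safety certificates [2]. For multiple manipulator systems (MMSs), Ge et al. [3] combined inverse dynamics, a sliding-mode estimator [4] and a finite-time consensus law of the kind studied in [5]. Their desired formation switches within a finite set, and they assume that every switching interval is longer than the settling time. They offer $x$, $\operatorname{sat}x$ and $\tanh x$ as equally admissible nonlinearities. The settling time depends on the state, however, so a planner that does not monitor the whole team may switch too early. Since every commanded formation is centred on the leader, one might expect this to cost only a bounded error.

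The closed loop is a switched system with several equilibria. Such systems are known to be bounded under dwell-time conditions [6, 7], and sum-of-squares certificates are available for polynomial systems under arbitrary switching [8]. These conditions are only sufficient. For one double integrator with saturated linear feedback, small additive disturbances can produce unbounded motion [9], and classes of harmless disturbances are known [10]. A change of formation differs from an additive disturbance because it enters only through the position term, which is saturated separately. Mismatched distance specifications can move a rigid formation [11], whereas the specifications considered here are consistent at all times. Finally, nonlinear friction is well known to turn vibration into net motion [12, 13]. This is the mechanism of the drift found below. To our knowledge, it has not been determined when a network can generate such a vibration by itself and overcome its own position feedback.

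The contributions are as follows. They concern fixed undirected graphs and the feedback class A3 below.

i) Compared with [3, 6, 7], no dwell time is needed. We prove ultimate boundedness under arbitrary formation switching whenever $\sup f\ge\kappa(g)$, including the case of equality.

ii) This condition is necessary for a guarantee valid on all graphs. When it fails, we construct a tree and a periodic schedule for which every solution diverges.

iii) We compute the threshold for the controllers of [3]. When the condition holds, one holding time suffices for exact tracking after an initial transient, whatever the earlier switching was.

Section 2 gives the model and three estimates. Section 3 contains the main results, Section 4 treats the finite-time controllers as examples, and Section 5 concludes.

## 2 Preliminaries

### 2.1 System formulation

The manipulators obey
$$\mathcal H_i(q_i)\ddot q_i+\mathcal C_i(q_i,\dot q_i)\dot q_i+G_i(q_i)=\tau_i,\qquad q_i\in\mathbb R^m,\quad i=1,\dots,n, \tag{1}$$
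with positive definite inertia matrices. The leader has position $x_0(t)$. The graph has weights $w_{ij}=w_{ji}\ge0$ and Laplacian $\mathcal L$. Node $i$ is *pinned* if its gain $p_i\ge 0$ to the leader is positive. Put $M=\mathcal L+\operatorname{diag}(p_i)$.

A *formation* is a list of offsets $\eta=(\eta_1,\dots,\eta_n)$ with $\sum_i\eta_i=0$. A *schedule* is a piecewise constant function $\eta(t)$ with values in a finite set of formations. The controller of [3] is
$$\begin{aligned}
\tau_i&=\mathcal H_i\ddot q_{ri}+\mathcal C_i\dot q_i+G_i,\\
\ddot q_{ri}&=a_i-f\Big(\sum_jw_{ij}(q_i-q_j-\eta_i+\eta_j)+p_i(q_i-x_0-\eta_i)\Big)\\
&\qquad-g\Big(\sum_jw_{ij}(\dot q_i-\dot q_j)+p_i(\dot q_i-\dot x_0)\Big),\\
\dot a_i&=-\beta\operatorname{sgn}\Big(\sum_jw_{ij}(a_i-a_j)+p_i(a_i-\ddot x_0)\Big).
\end{aligned}\tag{2}$$
Scalar functions act componentwise. We assume the following.

**A1)** The graph is fixed, and each connected component contains a pinned node.

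**A2)** $\sup_t\|\dddot x_0(t)\|<\beta$.

**A3)** The functions $f,g:\mathbb R\to\mathbb R$ are continuous, odd and nondecreasing, and vanish only at $0$. Moreover, $f$ is *asymptotically flat*: $f(s+1)-f(s)\to0$ as $s\to\infty$.

Asymptotic flatness holds for every bounded monotone $f$, and for $\operatorname{sig}(s)^\alpha=|s|^\alpha\operatorname{sgn}s$ with $0<\alpha<1$. Under A1, $M$ is a positive definite M-matrix. Hence $M^{-1}$ has nonnegative entries, and they are positive if the graph is connected.

The estimator does not depend on the schedule. Under A1 and A2 it gives $a_i=\ddot x_0$ after a finite time [3, 4], which we take as $t=0$. The $m$ coordinates then decouple, so we consider one of them. With $z_i=q_i-x_0$, $v=\dot z$, $y=Mz$ and $d=M\eta$, the closed loop is
$$\dot y=Mv,\qquad \dot v=-f(y-d(t))-g(Mv). \tag{3}$$
Solutions are understood in the sense of Carathéodory, and uniqueness is not assumed.

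### 2.2 Problem statement

We say that the MMS **keeps its leader** if, for each finite set of formations, there is $R$ such that all solutions of (3), under all schedules with values in that set, satisfy
$$\|z(t)\|+\|v(t)\|\le R\qquad(t\ge t^*). \tag{4}$$
The time $t^*$ may depend on a bound for the initial state, but not on the schedule. The problem is to find all pairs $(f,g)$ for which this holds on every graph satisfying A1.

Let $A=\sup f$ and $B=\sup g$, with $\infty$ allowed, and define
$$\kappa(g)=\sup\Big\{\frac{r\,g(s)-s\,g(r)}{r+s}\ :\ r,s>0,\ g(r)<B\Big\}\in[0,B]. \tag{5}$$
For finite $A$, rearranging gives
$$A\ge\kappa(g)\iff g(s)-A\le cs\ \text{ for all }s>0,\qquad\text{where } c=\inf_{r>0,\ g(r)<B}\frac{g(r)+A}{r}. \tag{6}$$

**Remark 1.** A velocity error that equals $r$ for a fraction $s/(r+s)$ of the time, and $-s$ otherwise, has mean zero. The quotient in (5) is the mean damping force it produces. The restriction $g(r)<B$ comes from a maximum principle, used in Lemma 3.

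### 2.3 Three estimates

Throughout, $C$ denotes constants that depend only on $f$, $g$, $M$ and a bound on $d$.

**Lemma 1.** *Let $g(s_1)>A$, and let $b\ge0$ be a vector with $Mb\ge s_1\mathbf 1$ componentwise, for example $b=s_1M^{-1}\mathbf 1$. Suppose that $v$ is locally Lipschitz and*
$$|\dot v_j+g((Mv)_j)|\le A\quad\text{a.e., for all }j. \tag{7}$$
*Then $\Phi=\max_j(|v_j|-b_j)$ satisfies $\dot\Phi\le A-g(s_1)<0$ a.e. on $\{\Phi>0\}$.*

*Proof.* Take a time at which $\Phi>0$, (7) holds and $\Phi$ is differentiable. By symmetry, assume $\Phi=v_i-b_i$. This is the largest entry of $v-b$ and it is positive, so $(M(v-b))_i\ge0$. Thus $(Mv)_i\ge s_1$ and $\dot\Phi=\dot v_i\le A-g(s_1)$. ∎

Now let $d$ be measurable with $|d_i(t)|\le D$. We use the energy of [3], centred on the leader:
$$E=\tfrac12v^TMv+\sum_iF(y_i),\qquad F(s)=\int_0^sf.$$
By A3, the function $\omega(s)=f(s+D)-f(s-D)$ is bounded and tends to $0$ as $|s|\to\infty$. Along (3),
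$$\dot E\le\sum_i|\dot y_i|\,\omega(y_i)-\dot y^Tg(\dot y). \tag{8}$$
In particular $\dot E\le C\sqrt E$. Since $E$ is radially unbounded, solutions exist for all positive times. A bound of the same form excludes blow-up before the estimator converges. For an interval $J$, put $Q(J)=\int_J\dot y^Tg(\dot y)\,dt$.

**Lemma 2.** *For $J=[t,t+1]$ and $Q=Q(J)$,*
$$\sup_J\big(\|v\|+\|f(y)\|\big)\le C(1+Q),\qquad E(t+1)-E(t)\le C-Q/4. \tag{9}$$

*Proof.* We have $g(1)|s|\le g(1)+sg(s)$ and $|g(s)|\le g(1)+sg(s)$. So the integrals over $J$ of $\|\dot y\|$, $\|v\|$ and $\|g(\dot y)\|$ are at most $C(1+Q)$.

By A3, $|f(s)-f(s')|\le C(1+|s-s'|)$. Hence all values of $f(y_i)$ and $f(y_i-d_i)$ on $J$ lie within $C(1+Q)$ of each other. Let $\chi\ge0$ be a translate of a fixed smooth function of integral one, supported in $J$. Then
$$\Big|\int_J\chi f(y_i-d_i)\Big|=\Big|\int_J\big(\dot\chi v_i-\chi g(\dot y_i)\big)\Big|\le C(1+Q).$$
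This bounds $f(y)$ and $f(y-d)$ on $J$ by $C(1+Q)$. The same bound follows for $\int_J\|\dot v\|$, and then for $\sup_J\|v\|$.

If $B=\infty$, then $|s|\sup\omega\le\frac12sg(s)+C$, and the second inequality follows from (8).

If $B<\infty$, then $|\ddot y_i|\le C(1+Q)$ on $J$. Choose $L$ such that $\omega\le g(1)/2$ outside $[-L,L]$, and divide $J$ into $\lceil\sqrt{1+Q}\rceil$ equal parts. On a part where $\dot y_i$ has a zero, $\int|\dot y_i|\le C$. On any other part $y_i$ is monotone, so $\int|\dot y_i|\mathbb 1_{|y_i|\le L}\le2L$. Therefore
$$\sum_i\int_J|\dot y_i|\,\omega(y_i)\le C\sqrt{1+Q}+\frac{g(1)}2\sum_i\int_J|\dot y_i|\le C+\frac34Q,$$
and (8) finishes the proof. ∎

The last estimate concerns a manipulator whose position feedback has been saturated for all negative times.

**Lemma 3.** *Let $\kappa(g)\le A<\infty$. Suppose that $v$ is locally Lipschitz on $(-\infty,0]$, satisfies (7), and has $\liminf_{t\to-\infty}\|v(t)\|<\infty$. If $\dot v_i=-A-g(Y)$ for some $i$, where $Y=(Mv)_i$, then $\int_{-T}^0Y\,dt\to-\infty$ as $T\to\infty$.*

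*Proof.* First, $Y$ cannot be nonnegative on a half-line $(-\infty,t_1]$. Otherwise $\dot v_i\le-A$ there, and $v_i\to\infty$ as $t\to-\infty$.

We claim that $v_i$ is bounded, that $Y$ is Lipschitz, and that for some $c\ge0$ the function $\Xi(s)=A+g(s)-cs$ is nonnegative on the range of $Y$.

If $A\ge B$, take $c=0$, so that $\Xi\ge0$ everywhere. By (7), $\dot v$ is bounded. The function $v_i$ is nonincreasing, hence bounded by the hypothesis on the lower limit.

If $A<B$, Lemma 1 shows that $\max(\Phi,0)$ is nonincreasing. Hence $v$ and $\dot v$ are bounded. Take $c$ from (6), and let $s_0=\sup\{s:g(s)<B\}$. By (6), $\Xi(s)\ge0$ for all real $s\le s_0$. Wherever $Y>s_0$, we have $\dot v_i=-A-B\le\dot v_j$ for all $j$, and so
$$\dot Y=\sum_jw_{ij}(\dot v_i-\dot v_j)+p_i\dot v_i\le0 .$$
Thus $Y(t_1)>s_0$ would imply $Y>s_0$ on $(-\infty,t_1]$, which we have excluded. The claim follows.

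In both cases the quantity
$$\int_{-T}^0\Xi(Y)+c\int_{-T}^0Y=v_i(-T)-v_i(0)$$
is bounded in $T$. If the first integral diverges, then $c>0$ and the conclusion follows. Suppose it converges. Since $\Xi(0)=A>0$ and $Y$ is Lipschitz, $Y$ is bounded away from zero near $-\infty$. Its sign there is negative by the first observation, and the conclusion follows again. ∎

## 3 Tracking of multiple manipulators under arbitrary formation switching

**Theorem 1.** *Suppose that A1–A3 hold and $A\ge\kappa(g)$. Then the MMS (1) under (2) keeps its leader. More generally, for each $D$, (4) holds uniformly over all measurable $d$ with $|d_i(t)|\le D$.*

*Proof.* There are three steps. We reduce the theorem to a statement about earlier values of the energy, pass to a limit of counterexamples, and apply Lemma 3.

*Step 1.* It suffices to find an integer $N$ such that every solution on $[t-N,t]$ satisfies
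$$E(t)\ge N\ \Longrightarrow\ E(t-k)\ge E(t)+1\ \text{ for some }k\in\{1,\dots,N\}. \tag{10}$$
Indeed, if $E(t)\ge N$, we can apply (10) repeatedly until we reach a time in $[0,N)$. This gives
$$E(t)+\lfloor t/N\rfloor\le\max_{[0,N]}E\le\big(\sqrt{E(0)}+CN\big)^2 .$$
So $E(t)<N$ after a time determined by a bound on $E(0)$.

*Step 2.* Suppose that no such $N$ exists. After time shifts, there are solutions $(y^j,v^j)$ on $[-j,0]$, with inputs $d^j$, such that $E^j(0)\ge j$ and
$$E^j(-k)<E^j(0)+1\qquad(k=1,\dots,j). \tag{11}$$
Summing the second inequality of (9) gives $Q^j([-k,0])\le Ck$. By the first inequality, $v^j$ and $f(y^j)$ are bounded on each $[-k,0]$, uniformly in $j$, and so is $\dot v^j$. Since $E^j(0)\to\infty$, it follows that $\|y^j(0)\|\to\infty$. This is already a contradiction if $A=\infty$, so let $A<\infty$.

Pass to a subsequence along which $v^j\to v$ locally uniformly on $(-\infty,0]$. We may also assume that $y_i^j(0)\to\varsigma_i\infty$, with $\varsigma_i=\pm1$, for $i$ in a nonempty set $\mathcal S$, and that $y_i^j(0)$ stays bounded for $i\notin\mathcal S$. The limit satisfies (7), and
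$$\dot v_i=-\varsigma_iA-g((Mv)_i)\qquad(i\in\mathcal S).$$
It also inherits $Q([-k,0])\le Ck$, so $\liminf_{t\to-\infty}\|v\|<\infty$.

*Step 3.* The terms of $E^j(0)$ other than $F(y_i^j(0))$, $i\in\mathcal S$, have a sum bounded by a constant $C_0$. For each fixed $k$, therefore,
$$\liminf_{j\to\infty}\big(E^j(-k)-E^j(0)\big)\ge-A\sum_{i\in\mathcal S}\varsigma_i\int_{-k}^0(Mv)_i\,dt-C_0 .$$
By Lemma 3, applied to $\varsigma_iv$ for each $i\in\mathcal S$, the right side tends to $+\infty$ with $k$. This contradicts (11). ∎

**Theorem 2.** *Suppose that A2 and A3 hold and $A<\kappa(g)$. Then there are a finite tree and constants $p,h_0>0$ with the following property. Let $w>0$, give every edge the weight $w$, and pin the leaves with gain $pw$. Then there is a periodic schedule, with switching intervals at least $h_0/w$, under which every solution of (3) satisfies*
$$\liminf_{t\to\infty}\frac{z_i(t)}t>0\qquad(i=1,\dots,n).$$

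The idea is that each manipulator copies the acceleration of its children through the velocity feedback and adds a faster oscillation of its own. The accelerations then perform a random walk along each branch. A suitable coupling of these walks gives the root an asymmetric vibration, which its velocity feedback rectifies.

Two lemmas make this precise. A *profile* is a smooth 1-periodic function of mean zero. The first lemma superposes oscillations on separated scales, a device borrowed from convex integration [14].

**Lemma 4.** *Let $A<\kappa(g)$. There are positive integers $K$ and $\gamma_1,\dots,\gamma_{K+1}$, with $2^K$ dividing $\gamma_{K+1}$, and profiles $V_*$ and $V_k^\mu$, for $\mu\in\{\pm1\}^K$ and $0\le k\le K$, such that $V_0^\mu=0$ and, at all times,*
$$\big|\dot V_k^\mu+g\big(\gamma_k(V_k^\mu-V_{k-1}^\mu)\big)\big|<A\qquad(1\le k\le K), \tag{12}$$
$$\dot V_*+g\big(\gamma_{K+1}(V_*-\bar V)\big)<-A,\qquad\text{where }\bar V=2^{-K}\sum_\mu V_K^\mu. \tag{13}$$

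*Proof.* *Step 1: constants.* By (5), there are $r,s>0$ with $g(r)<B$ and $(g(s)-A)/s>(g(r)+A)/r$. Choose rational numbers $\ell_\pm$ with
$$0<\ell_+<g(s)-A,\qquad g(r)+A<\ell_-<A+B,\qquad \ell_+/s>\ell_-/r .$$
Put $\ell=\max(\ell_+,\ell_-)<A+B$.

For $|x|\le\ell$, the set $\{u:|x-g(u)|<A\}$ is a nonempty interval, and each of its points also belongs to the sets for nearby $x$. A partition of unity therefore gives a smooth function $h$ with $|x-g(h(x))|<A$ on $[-\ell,\ell]$. Replacing $h(x)$ by $(h(x)-h(-x))/2$, we may take $h$ odd. Choose $\Delta>0$ with $\ell_\pm\in\Delta\mathbb Z$ and
$$|x-g(h(x))|\le A-3\Delta\qquad(|x|\le\ell). \tag{14}$$
Then choose $\epsilon\in(0,\Delta)$ such that $\ell_++\epsilon<g(s)-A$, $\ell_--2\epsilon>g(r)+A$, and
$$|g(h(x)+u)-g(h(x))|\le\Delta\qquad(|x|\le\ell,\ |u|\le2\epsilon).$$

*Step 2: coupled walks.* Let $\xi$ be uniform on $\{\pm1\}^K$. Let $W_k(\xi)$ be the walk that starts at $0$, has steps $\Delta\xi_k$, and is absorbed at $\pm\ell$. Let $S$ be the first time it visits $\{-\ell_-,\ell_+\}$, or $K$ if it does not. By the gambler's ruin formula, as $K\to\infty$,
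$$\pi_K:=\Pr(W_S=-\ell_-)\to\frac{\ell_+}{\ell_++\ell_-}>\frac s{r+s}.$$
Fix $K$ with $\pi_K>s/(r+s)$.

Define $\xi_k^\mu=\xi_k$ for $k\le S$ and $\xi_k^\mu=\mu_k\xi_k$ for $k>S$, and put $R_k^\mu(\xi)=W_k(\xi^\mu)$. The map $\xi\mapsto\xi^\mu$ is an involution. Hence $R_k^\mu$ has a symmetric distribution, and $\mathbb E\,h(R_k^\mu)=0$. Moreover,
$$R_k^\mu=R_{k-1}^\mu+\xi_kH_k^\mu,\qquad |H_k^\mu|\le\Delta,\qquad |R_k^\mu|\le\ell, \tag{15}$$
where $H_k^\mu$ depends only on $\xi_1,\dots,\xi_{k-1}$. Averaging over $\mu$ cancels every step after $S$, so
$$\bar R:=2^{-K}\sum_\mu R_K^\mu=W_S\le\ell_+ .$$
Extend these functions to $[-1,1]^K$ so that they are affine in each variable. This preserves (15) and the bound $\bar R\le\ell_+$.

*Step 3: profiles.* Let $\theta$ be a profile with $|\theta|\le1$ that equals $\operatorname{sgn}\sin2\pi t$ outside a set of measure $\delta$ per period. Let $\Theta$ be a primitive of $\theta$. Substitute $\xi_k=\theta(N_kt)$, where $N_1<\dots<N_K$ are powers of two, so that $R_k^\mu$, $H_k^\mu$ and $\bar R$ become smooth functions of $t$.

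The Rademacher functions $\operatorname{sgn}\sin2\pi N_kt$ are independent uniform signs on $[0,1]$. They agree with the $\theta(N_kt)$ outside a set of measure at most $K\delta$. We can therefore fix $\delta$ so small that, for every choice of the $N_k$:

- $|\int_0^1h(R_k^\mu)\,dt|\le\epsilon$ for all $k$ and $\mu$;
- $\bar R=-\ell_-$ on a subset of $[0,1]$ of measure greater than $s/(r+s)$.

Write $\langle u\rangle=u-\int_0^1u$, and define recursively
$$V_k^\mu=V_{k-1}^\mu-\gamma_k^{-1}\big\langle h(R_{k-1}^\mu)\big\rangle+N_k^{-1}\big\langle H_k^\mu\,\Theta(N_k\,\cdot)\big\rangle .$$
The functions $R_{k-1}^\mu$ and $H_k^\mu$ involve only $N_1,\dots,N_{k-1}$. By (15), the error $\dot V_k^\mu-R_k^\mu$ thus differs from the preceding error by $O(\gamma_k^{-1}+N_k^{-1})$. Taking first $\gamma_k$ and then $N_k$ large, we obtain for all $\mu$
$$|\dot V_k^\mu-R_k^\mu|\le\frac{k\epsilon}{K+1},\qquad \big|\gamma_k(V_k^\mu-V_{k-1}^\mu)+h(R_{k-1}^\mu)\big|\le2\epsilon .$$
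By (14) and (15), the left side of (12) is at most $\epsilon+\Delta+(A-3\Delta)+\Delta<A$.

Finally, choose a smooth 1-periodic function $\chi$ with values in $[0,1]$ and mean $s/(r+s)$, supported in the open set $\{\bar R<-\ell_-+\epsilon\}$. Put
$$Y_*=(r+s)\chi-s,\qquad V_*=\bar V+Y_*/\gamma_{K+1}.$$
If $\gamma_{K+1}$ is a large multiple of $2^K$, then $|\dot V_*-\bar R|\le\epsilon$. Where $\chi=0$, the left side of (13) is at most $\ell_++\epsilon-g(s)<-A$. Elsewhere it is at most $-\ell_-+2\epsilon+g(r)<-A$. ∎

The second lemma uses pulse-width modulation of the offset to make one manipulator follow its profile.

**Lemma 5.** *Let $A<B$ and $\gamma,\delta>0$. Let $U,V$ be profiles, put $Y=\gamma(V-U)$, and suppose that $u=\dot V+g(Y)$ satisfies $|u|<A$. There are $\rho,D>0$ and a 1-periodic step function $\sigma$ with values in $\{-1,0,1\}$ such that the following holds. If $\nu$ is continuous and $\limsup_{t\to\infty}|\nu|<\rho$, then every solution on a right half-line of*
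$$\dot y=\gamma(v-U)+\nu,\qquad \dot v=-f(y-D\sigma)-g(\dot y)$$
*has $y$ bounded and $\limsup_{t\to\infty}|v-V|\le\delta$. Both $\rho$ and $\sigma$ depend on $f$ only through $A$.*

*Proof.* *Step 1: the signal.* Since $Y$ has a zero,
$$\Gamma=\min_\pm\int_0^1|g(Y\pm\gamma\delta/4)-g(Y)|\,dt>0 .$$
Choose $\epsilon\in(0,1)$ with $|u|\le(1-\epsilon)A$ and $2\epsilon A<\min(\Gamma,\delta/4)$. Choose $\rho\in(0,\gamma\delta/4]$ such that $|g(Y+x)-g(Y)|\le\epsilon A/4$ for $|x|\le5\rho$.

Divide the period into equal cells. On each cell, let $\sigma=0$ on a fraction $\epsilon$ and $\sigma=\pm1$ on the rest, in such a way that $A\sigma$ and $u$ have the same integral. Let $\zeta_1$ and $\zeta_2$ be the primitives of $A\sigma-u$ and $A(\mathbb 1_{\sigma=0}-\epsilon)$ that vanish at the cell ends. For short enough cells,
$$|\zeta_1|+|\zeta_2|\le\rho/(2\gamma)\le\delta/8 .$$
With $e=v-V$, the equations become
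$$\dot y=Y+\gamma e+\nu,\qquad \dot e=-f(y-D\sigma)-u-\big[g(Y+\gamma e+\nu)-g(Y)\big]. \tag{16}$$

*Step 2: a bound on $y$ independent of $D$.* Let $g(s_1)>A$. Once $|\nu|\le\rho$, the value $|v|$ decreases at rate at least $g(s_1)-A$ whenever it exceeds $\max|U|+(s_1+\rho)/\gamma$. So eventually $e$ and $\dot y$ are bounded by constants independent of $D$ and of the solution. We consider only such times.

Choose $L$ with $f(L)\ge(1-\epsilon/4)A$. For $y\ge L$ and any $D>0$, checking the three values of $\sigma$ gives
$$-f(y-D\sigma)\le A\sigma-A\mathbb 1_{\sigma=0}+\epsilon A/4 .$$
Put $\hat e=e-\zeta_1+\zeta_2$. While $y\ge L$, (16) gives
$$\gamma\hat e\ge-3\rho\ \Rightarrow\ \dot{\hat e}\le-\epsilon A/2,\qquad\qquad \gamma\hat e\le-3\rho\ \Rightarrow\ \dot y\le Y-\rho .$$
On any interval where $y\ge L$, we therefore have $\dot y\le Y-\rho$ after a delay bounded independently of $D$. As $Y$ has a bounded primitive, $y$ returns to $L$. Its later excursions stay below $L+C_1$, where $C_1$ depends neither on $D$ nor on the solution. The case $y\le-L$ is symmetric. Thus $|y|\le L+C_1$ eventually, and we set $D=2L+C_1$.

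*Step 3: the velocity error.* With this $D$, eventually $|f(y-D\sigma)+A\sigma|\le A\mathbb 1_{\sigma=0}+\epsilon A/4$. On any later interval $[t_1,t_2]$ where $e\ge\delta/2$, (16) gives
$$e(t_2)-e(t_1)\le\delta/4+2\epsilon A(t_2-t_1)-\Gamma\lfloor t_2-t_1\rfloor .$$
The right side is at most $\delta/2$, and it tends to $-\infty$ with the length of the interval. Hence $e\le\delta$ eventually. Symmetrically, $e\ge-\delta$ eventually. ∎

*Proof of Theorem 2.* We build the tree, prove divergence for one choice of weights, and then rescale. Note that $A<\kappa(g)\le B$.

*Step 1: the tree and the schedule.* Take the data of Lemma 4 and put $Y_*=\gamma_{K+1}(V_*-\bar V)$. Choose $\epsilon,\rho_{K+1}>0$ with
$$\dot V_*+g(Y_*+3\rho_{K+1})\le-A-\epsilon . \tag{17}$$
For $k=K,\dots,1$ in turn, apply Lemma 5 with
$$U=V_{k-1}^\mu,\qquad V=V_k^\mu,\qquad\gamma=\gamma_k,\qquad\delta=\delta_k:=\rho_{k+1}/(2\gamma_{k+1}).$$
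This gives $D_k^\mu$ and $\sigma_k^\mu$. Let $\rho_k$ be the minimum over $\mu$ of the resulting values of $\rho$.

For an integer $\Lambda\ge2$, define a tree with all edge weights $1/\Lambda$:

- The root $*$ has level $K+1$. For each $\mu$ it has $\Lambda\gamma_{K+1}2^{-K}$ children of type $(\mu,K)$.
- A node of type $(\mu,k)$ has level $k$. If $k\ge2$, it has $\Lambda\gamma_k$ children of type $(\mu,k-1)$.
- The nodes of level $1$ are the leaves. They alone are pinned, with gain $\gamma_1$.

Let $g(s_1)>A$, and let the vector $b$ take the value $b_{(k)}=2s_1\sum_{j\le k}\gamma_j^{-1}$ on level $k$. Then $(Mb)_i\ge2s_1-2s_1/\Lambda\ge s_1$ for all $i$. By Lemma 1, $\limsup|v_i|\le b_{(K+1)}$, and this bound does not depend on $\Lambda$. Fix $\Lambda$ so that $2b_{(K+1)}/\Lambda<\min_k\rho_k/2$.

Set $d_i=D_k^\mu\sigma_k^\mu$ at each node of type $(\mu,k)$. Since $M^{-1}$ has positive entries, we can choose $d_*(t)$ so that $\mathbf 1^TM^{-1}d(t)=0$. Then $\eta=M^{-1}d$ is a periodic schedule. Let $h_1>0$ be the smallest gap between distinct switching times of the functions $\sigma_k^\mu$.

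*Step 2: divergence.* Take any solution. Let $i$ be a node of type $(\mu,k)$ with parent $i'$. Let $\bar v_i$ be the mean velocity of its children, with $\bar v_i=0$ for a leaf. Then
$$\dot y_i=\gamma_k(v_i-V_{k-1}^\mu)+\nu_i,\qquad \nu_i=\gamma_k(V_{k-1}^\mu-\bar v_i)+(v_i-v_{i'})/\Lambda .$$
We show by induction on $k$ that $y_i$ is bounded and $\limsup|v_i-V_k^\mu|\le\delta_k$. The first term of $\nu_i$ vanishes if $k=1$. For $k>1$, its absolute value has upper limit at most $\gamma_k\delta_{k-1}=\rho_k/2$. The absolute value of the second term has upper limit less than $\rho_k/2$. So Lemma 5 applies and completes the induction.

At the root, put $e=v_*-V_*$. Then $\dot y_*=Y_*+\gamma_{K+1}e+\nu_*$, where $\limsup|\nu_*|\le\gamma_{K+1}\delta_K<\rho_{K+1}$. Whatever $d_*$ is, we have $\dot v_*\ge-A-g(\dot y_*)$. By (17), for large $t$, $\dot e\ge\epsilon$ whenever $\gamma_{K+1}e\le2\rho_{K+1}$. Hence eventually $\gamma_{K+1}e\ge2\rho_{K+1}$ and
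$$\dot y_*\ge Y_*+\rho_{K+1}.$$
Since $Y_*$ has mean zero, $\liminf y_*(t)/t>0$. All other entries of $y$ are bounded, and $M^{-1}$ has positive entries. The assertion for $z=M^{-1}y$ follows.

*Step 3: scaling.* Given $w$, put $\lambda=1/(\Lambda w)$. The matrix $M/\lambda$ has edge weights $w$ and pinning gains $pw$, where $p=\Lambda\gamma_1$. The substitution $(y,v,d)(t)=\lambda(\tilde y,\tilde v,\tilde d)(t/\lambda)$ turns (3) with matrix $M/\lambda$ into (3) with matrix $M$ and position feedback $f(\lambda\,\cdot)$. This feedback has the same supremum $A$. Steps 1 and 2 therefore apply with the same tree and the same switching times, and only the amplitudes $D_k^\mu$ change. The theorem holds with $h_0=h_1/\Lambda$. ∎

The two theorems give a necessary and sufficient condition.

**Corollary 1.** *Under A2 and A3, the MMS (1) with controller (2) keeps its leader on every graph satisfying A1 if and only if $\sup f\ge\kappa(g)$.*

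**Remark 2.** Taking $w$ small in Theorem 2 defeats any dwell time fixed in advance. This does not contradict [3], where the switching interval may depend on the weights, the formations and the initial state.

**Remark 3.** The drift is a collective effect. If the graph has no edges, then $\dot Y=-p_i(A+g(Y))$ in Lemma 3. So $Y$ is monotone and tends to a negative limit as $t\to-\infty$. Lemma 3, and hence Theorem 1, then hold without the condition $A\ge\kappa(g)$.

## 4 Examples

The finite-time controllers of [3] use
$$f(s)=\varphi(\operatorname{sig}(s)^{\alpha_1}),\qquad g(s)=\psi(\operatorname{sig}(s)^{\alpha_2}),\qquad 0<\alpha_1<1,\quad\alpha_2=\frac{2\alpha_1}{1+\alpha_1}. \tag{18}$$
Let $k_1,k_2>0$, and let each of $\varphi/k_1$ and $\psi/k_2$ be one of $x$, $\tanh x$ and the unit saturation $\operatorname{sat}x$. Then A3 holds.

**Corollary 2.** *Assume A2. If $\varphi$ is linear, the MMS keeps its leader on every graph satisfying A1. If $\varphi=k_1\tanh$ or $\varphi=k_1\operatorname{sat}$, it does so exactly under the following condition.*

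| $\psi(x)$ | Condition |
|---|---|
| $k_2x$ | never |
| $k_2\tanh x$ | $k_1\ge k_2$ |
| $k_2\operatorname{sat}x$ | $k_1\ge k_2\displaystyle\max_{0\le s\le1}\frac{s^{\alpha_2}-s}{1+s}$ |

*Proof.* If $\varphi$ is linear, then $A=\infty$. Otherwise $A=k_1$, and we use (6). In the first two rows $c=0$, so the condition is $A\ge B$, with $B=\infty$ and $B=k_2$ respectively. In the last row $c=k_1+k_2$. The inequality $g(s)-k_1\le cs$ is then automatic for $s\ge1$, and for $s\le1$ it is the stated condition. ∎

The simulations in [3] take $\alpha_1=1/5$ and $\alpha_2=1/3$. With $s=x^3$, the last quotient in the table becomes $x(1-x)/(1-x(1-x))$, whose maximum is $1/3$. So for bounded $\varphi$, the critical ratio $k_1/k_2$ is exactly $1/3$ for $\psi=k_2\operatorname{sat}$ and exactly $1$ for $\psi=k_2\tanh$.

The same threshold decides whether exact tracking can be recovered in a uniform time.

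**Corollary 3.** *Assume A2 and use one of these controllers. If $A\ge\kappa(g)$, then for each graph satisfying A1 and each finite set of formations there is $T^*$, independent of the initial state and the schedule, with the following property. Whenever a formation $\eta$ is held on $[t_1,t_2)$, with $t_1\ge t^*$ as in (4), we have $q_i=x_0+\eta_i$ on $[t_1+T^*,t_2)$. If $A<\kappa(g)$, then for the tree and formations of Theorem 2 no such $T^*$ exists, however $t^*$ is chosen.*

*Proof.* Fix a formation. The proof of [3, Theorem 1] shows that its equilibrium is globally asymptotically stable. Applied with linear $\varphi$ and $\psi$, it also shows that the local homogeneous approximation, which has negative degree, is asymptotically stable.

A continuous, asymptotically stable homogeneous system has a homogeneous strict Lyapunov function $\mathcal V$ [15]. Near the equilibrium of the full system this gives $\dot{\mathcal V}\le-c_0\mathcal V^{\vartheta}$ with $c_0>0$ and $\vartheta<1$, so the settling time is bounded on a neighbourhood. A continuous, globally asymptotically stable system has a proper strict Lyapunov function [16], so solutions from a compact set reach that neighbourhood in bounded time. Apply this to the ball (4) and take the maximum over the formations.

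If $A<\kappa(g)$, run the schedule of Theorem 2 until a large time $t_1$ and then freeze it. The error at $t_1$ is arbitrarily large, while Lemma 1 bounds the velocities independently of $t_1$. The recovery time is therefore unbounded. ∎

## 5 Conclusion

For the feedback class A3, the inequality $\sup f\ge\kappa(g)$ is necessary and sufficient for a team of manipulators to keep its leader under arbitrary formation switching on all fixed undirected graphs reachable from the leader. When it fails, a periodic sequence of formations, each centred on the leader, carries a suitable team away. The trees constructed here are very large, and we have not estimated the smallest team that can escape. The threshold for a given graph and the case of directed graphs also remain open.

## References

[1] X. Dong, B. Yu, Z. Shi, Y. Zhong, Time-varying formation control for unmanned aerial vehicles: theories and applications, *IEEE Trans. Control Syst. Technol.* 23 (2015) 340–348.

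[2] Y. Purswani, S. Agarwal, A. Tiwari, Safety and connectivity certificates for finite-time formation transitions, arXiv:2611.13927.

[3] M.-F. Ge, Z.-H. Guan, C. Yang, T. Li, Y.-W. Wang, Time-varying formation tracking of multiple manipulators via distributed finite-time control, *Neurocomputing* 202 (2016) 20–26.

[4] Y. Cao, W. Ren, Z. Meng, Decentralized finite-time sliding mode estimators and their applications in decentralized finite-time formation tracking, *Systems Control Lett.* 59 (2010) 522–529.

[5] X. Wang, Y. Hong, Finite-time consensus for multi-agent networks with second-order agent dynamics, *Proc. 17th IFAC World Congress*, 2008.

[6] T. Alpcan, T. Başar, A stability result for switched systems with multiple equilibria, *Dyn. Contin. Discrete Impuls. Syst. Ser. A* 17 (2010).

[7] S. Veer, I. Poulakakis, Switched systems with multiple equilibria under disturbances: boundedness and practical stability, *IEEE Trans. Automat. Control* 65 (2020) 2371–2386.

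[8] J. Piccini, E. August, S. Hafstein, S. Andersen, Sufficient stability conditions for a class of switched systems with multiple steady states, arXiv:2306.09757.

[9] G. Shi, A. Saberi, On the input-to-state stability (ISS) of a double integrator with saturated linear control laws, *Proc. American Control Conf.*, 2002, 59–61.

[10] X. Wang, A. Saberi, A. A. Stoorvogel, H. F. Grip, Further results on the disturbance response of a double integrator controlled by a saturating linear static state feedback, *Automatica* 48 (2012) 430–435.

[11] S. Mou, M.-A. Belabbas, A. S. Morse, Z. Sun, B. D. O. Anderson, Undirected rigid formations are problematic, *IEEE Trans. Automat. Control* 61 (2016) 2821–2836.

[12] I. I. Blekhman, *Vibrational Mechanics*, World Scientific, 2000.

[13] A. Hashemi et al., Net motion induced by nonantiperiodic vibratory or electrophoretic excitations with zero time average, arXiv:2201.00951.

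[14] S. Müller, V. Šverák, Convex integration for Lipschitz mappings and counterexamples to regularity, *Ann. of Math.* 157 (2003) 715–742.

[15] L. Rosier, Homogeneous Lyapunov function for homogeneous continuous vector field, *Systems Control Lett.* 19 (1992) 467–473.

[16] J. Kurzweil, On the inversion of Lyapunov's second theorem on stability of motion, *Amer. Math. Soc. Transl. Ser. 2* 24 (1963) 19–77.
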